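# A Short Proof of the Semicontractivity of Saddle Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we give a short proof of the theorem of Gokhale, Davydov, and Bullo on the semicontractivity of saddle matrices, with the same hypotheses, weight matrix, and rate. First, we place one sum of three nonnegative terms between the weighted energy and its dissipation, which proves the semicontractivity LMI. Second, we read off from the same estimate that the weight is positive semidefinite and that its kernel is invariant. Third, we recover both refinements of the theorem and show that its constant cannot be improved for the given weight.

## I. Introduction

*Problem Description and Motivation:* Linearizing the primal-dual flow [1] of an equality-constrained problem produces the saddle matrix

$$
\mathcal S=\begin{bmatrix}-Q&-A^\top\\ \tau^{-1}A&0\end{bmatrix}. \tag{1}
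$$

Consensus constraints make $A$ rank deficient, and games make $Q$ nonsymmetric. Gokhale, Davydov, and Bullo [8, Theorem 8] allow both features and prove that $\mathcal S$ contracts a weighted Euclidean seminorm at an explicit rate. Their results on distributed optimization rest on this theorem, so it is useful to have a proof that can be checked in a few lines.

*Related Work:* Qu and Li [11] introduced a weight with the off-diagonal blocks used below. They treated symmetric $Q$ and full row rank $A$ by a Schur complement argument. Davydov et al. [7] improved the rate, and [8] adapted their technique to the general case. Other results in weighted norms include [2] for generalized games and [4], [5] for preconditioned flows with symmetric $Q$ and full row rank $A$.

The closest work, and the simplest earlier proof of the full theorem known to us, is [8, Appendix A]. It has three separate parts:

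- Positivity of the weight follows from a Schur complement and an estimate on the coupling parameter.
- Invariance follows from a computation of the kernel.
- The LMI is expanded in blocks, bounded, factored by a congruence, and reduced by a second Schur complement to two matrix inequalities, which are then verified in turn.

Our tools are classical. The polarization identity is standard in the analysis of primal-dual methods; see, e.g., [6, Lemma 2.1]. Deducing the sign of a weight from a Lyapunov inequality is the idea behind the inertia theorems [10], [3], although we invoke none of them.

*Contributions:* The theorem, its weight, and its rate are due to [8]. Our contribution is the proof.

(i) We replace the three parts above by one scalar estimate. Write $z=(x,y)$, and let $u=A^\top y$ and $v=Qx+u$, so that $-v$ is the primal velocity. For the weight $P$ and the constants $\alpha,c$ of [8], we show that

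$$
2c\,z^\top Pz\;\le\;\underbrace{\tfrac12\langle x,Qx\rangle+\alpha\|u\|^2+\alpha\|v\|^2}_{W}\;\le\;-2z^\top P\mathcal Sz. \tag{2}
$$

The left inequality is a term-by-term comparison, and the right one is polarization.

(ii) We obtain positivity of $P$ and invariance of its kernel together, by evaluating (2) on an eigenvector. No further estimate is needed.

(iii) We show that the same computation gives the two sharper theorems of [8] and applies directly to nonlinear dynamics.

Section II fixes notation. Section III states the results on saddle matrices, and Section IV treats primal-dual dynamics. The complete proof of the main theorem is Appendix A.

## II. Preliminaries

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $A\in\mathbb R^{m\times n}$, the matrix $\Pi_A$ is the orthogonal projection onto the image of $A$. Thus $\Pi_AA=A$, and $\Pi_Ay=0$ if and only if $A^\top y=0$. A matrix $P\succeq0$ defines the seminorm $\|z\|_P=(z^\top Pz)^{1/2}$.

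*Definition 1 (Semicontracting matrix):* A square matrix $\mathcal S$ is *semicontracting with weight $P$ and rate $c$* if

$$
P\succeq0,\qquad \mathcal S\ker(P)\subseteq\ker(P),\qquad \mathcal S^\top P+P\mathcal S\preceq-2cP. \tag{3}
$$

These conditions bound the logarithmic seminorm of $\mathcal S$ by $-c$; see [9]. We work with (3) directly.

## III. Logarithmic Norm of Saddle Matrices

We first state the theorem of [8].

*Theorem 2 (Semicontractivity of saddle matrices [8, Theorem 8]):* Let $Q\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$, and $\tau>0$. Suppose that positive constants $q_{\min}$, $q_{\max}$, and $a_{\min}\le a_{\max}$ satisfy

(i) $(Q+Q^\top)/2\succeq q_{\min}I_n$ and $Q^\top Q\preceq q_{\max}(Q+Q^\top)/2$;

(ii) $a_{\min}\Pi_A\preceq AA^\top\preceq a_{\max}I_m$.

Then the matrix (1) is semicontracting with weight and rate

$$
P=\begin{bmatrix}I_n&\alpha A^\top\\ \alpha A&\tau\Pi_A\end{bmatrix},\qquad c=\frac{\alpha\,a_{\min}}{2\tau}, \tag{4}
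$$

where

$$
\alpha=\frac12\min\Big\{\frac1{q_{\max}},\ \tau\frac{q_{\min}}{a_{\max}}\Big\}. \tag{5}
$$

*Proof:* See Appendix A. ∎

The value $q_{\max}=\sigma_{\max}^2(Q)/q_{\min}$ named in [8] satisfies (i), and any other value satisfying (i) is also allowed.

*Remark 3 (Sharpness):* The estimate (2) cannot be improved by a constant factor. For $k\ge1$, take

$$
Q=\begin{bmatrix}1&-\sqrt{k-1}\\ \sqrt{k-1}&1\end{bmatrix},\qquad A=I_2,\qquad \tau=1/k.
$$

Then $q_{\min}=a_{\min}=a_{\max}=1$ and $q_{\max}=k$, so $\alpha=1/(2k)$ and $c=1/4$. At $z=(x,-Qx)$ with $\|x\|=1$, we have $z^\top Pz=2-1/k$ and $-2z^\top P\mathcal Sz=1$. Every valid rate for this weight is therefore at most $k/(4k-2)$, which tends to $c$ as $k\to\infty$.

Next, we allow other values of $\alpha$. The following statement contains both refinements in [8]. It is not needed for Theorem 2.

*Theorem 4 (Semicontractivity for a range of weights):* Under the hypotheses of Theorem 2, the polynomial

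$$
p(s)=2-s\Big(q_{\max}+\frac{2a_{\max}+a_{\min}}{\tau q_{\min}}\Big)+s^2\,\frac{a_{\min}}{\tau}
$$

has two distinct positive roots. Let $\beta$ be the smaller one. For every $\alpha\in(0,\beta]$, the matrix (1) is semicontracting with the weight and rate (4).

*Proof:* See Appendix B. ∎

*Remark 5 (The refinements in [8]):* Theorem 9 of [8] takes

$$
\alpha=\min\Big\{\frac{\epsilon}{q_{\max}},\ \frac{(2-\epsilon)\tau q_{\min}}{3a_{\max}}\Big\},\qquad 0<\epsilon<2.
$$

Then $\alpha\big(q_{\max}+3a_{\max}/(\tau q_{\min})\big)\le2$, so $p\ge0$ on $[0,\alpha]$. Theorem 11 of [8] replaces $2a_{\max}+a_{\min}$ by $3a_{\max}$ in $p$, and takes $\alpha$ no larger than the first root of the resulting polynomial. That polynomial is at most $p$ on $[0,\infty)$, so again $p\ge0$ on $[0,\alpha]$. In both cases $\alpha\le\beta$, and Theorem 4 applies.

## IV. Contractivity in Primal-Dual Dynamics

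The proof of (2) uses $Q$ only through the single vector $Qx$. It therefore applies, without linearization, to

$$
\dot x=-F(x)-A^\top y,\qquad \tau\dot y=Ax-b. \tag{6}
$$

*Corollary 6 (Semicontraction of primal-dual dynamics):* Let $A$ satisfy hypothesis (ii) of Theorem 2, and let $0<q_{\min}\le q_{\max}$. Suppose that for all $x_1,x_2$, the differences $x=x_1-x_2$ and $g=F(x_1)-F(x_2)$ satisfy

$$
q_{\min}\|x\|^2\le\langle x,g\rangle,\qquad \|g\|^2\le q_{\max}\langle x,g\rangle .
$$

Then, with $P$ and $c$ given by (4) and (5), any two solutions of (6) satisfy

$$
\|z_1(t)-z_2(t)\|_P\le e^{-ct}\|z_1(0)-z_2(0)\|_P\qquad\text{for all }t\ge0.
$$

*Proof:* Theorem 2 with $Q=q_{\min}I_n$ gives $P\succeq0$. The difference $z=z_1-z_2=(x,y)$ obeys $\dot z=(-g-A^\top y,\ \tau^{-1}Ax)$. The proof of (2), with $g$ in place of $Qx$ and $\dot z$ in place of $\mathcal Sz$, gives $\frac{d}{dt}\|z\|_P^2\le-2c\|z\|_P^2$. Integrating proves the claim. ∎

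## V. Conclusion

All three assertions of the saddle matrix theorem follow from the estimate (2). Introducing the primal velocity separates the bound on the energy from the bound on its dissipation, and each then takes one short computation. The rate is asymptotically sharp for the weight (4)–(5). We have not addressed the best rate over all weights.

## Appendix

### A. Proof of Theorem 2

Fix $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and set

$$
u=A^\top y,\qquad v=Qx+u,\qquad d=\langle x,Qx\rangle,\qquad W=\tfrac12d+\alpha\|u\|^2+\alpha\|v\|^2 .
$$

The hypotheses give

$$
\|Qx\|^2\le q_{\max}d,\quad \|Ax\|^2\le a_{\max}\|x\|^2,\quad q_{\min}\|x\|^2\le d,\quad a_{\min}\|\Pi_Ay\|^2\le\|u\|^2. \tag{7}
$$

By (4) and (5), we have $2\alpha q_{\max}\le1$, $\;4c\le2\alpha\tau^{-1}a_{\max}\le q_{\min}$, and $2c\tau=\alpha a_{\min}$. Hence

$$
2\alpha\|Qx\|^2\le d,\quad 2\alpha\tau^{-1}\|Ax\|^2\le d,\quad 4c\|x\|^2\le d,\quad 2c\tau\|\Pi_Ay\|^2\le\alpha\|u\|^2. \tag{8}
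$$

*Dissipation.* We have $Pz=(x+\alpha u,\ \alpha Ax+\tau\Pi_Ay)$ and $\mathcal Sz=(-v,\ \tau^{-1}Ax)$. We use $\langle\Pi_Ay,Ax\rangle=\langle x,u\rangle$, then $v-u=Qx$, and then the first two bounds in (8):

$$
\begin{aligned}
-2z^\top P\mathcal Sz&=2d-2\alpha\tau^{-1}\|Ax\|^2+2\alpha\langle u,v\rangle\\
&=2d-2\alpha\tau^{-1}\|Ax\|^2-\alpha\|Qx\|^2+\alpha\|u\|^2+\alpha\|v\|^2\;\ge\;W.
\end{aligned} \tag{9}
$$

*Energy.* Since $\|v-2cx\|^2\ge0$ and $c\|x\|^2\le d$,

$$
4c\langle x,u\rangle=4c\langle x,v\rangle-4cd\le\|v\|^2+4c^2\|x\|^2-4cd\le\|v\|^2.
$$

Together with the last two bounds in (8), this gives, term by term,

$$
2c\,z^\top Pz=2c\|x\|^2+2c\tau\|\Pi_Ay\|^2+4c\alpha\langle x,u\rangle\;\le\;W. \tag{10}
$$

Inequalities (9) and (10) prove (2), and hence the LMI in (3).

*Sign and kernel of $P$.* Let $T=\operatorname{diag}(I_n,\tau I_m)$, so that $z^\top T\mathcal Sz=-d$. Suppose that $Pz=\lambda Tz$ with $\lambda\le0$. Then (9) gives $W\le2\lambda d\le0$. This forces $x=0$ and $A^\top y=0$, and therefore $Pz=\mathcal Sz=0$. The case $\lambda=0$ shows that $\mathcal S\ker(P)=\{0\}$. The case $\lambda<0$ shows that $T^{-1/2}PT^{-1/2}$ has no negative eigenvalue, that is, $P\succeq0$. ∎

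### B. Proof of Theorem 4

Keep the notation $z,u,v,d$ and the bounds (7). By Cauchy–Schwarz, $d^2\le q_{\max}\|x\|^2d$, so $q_{\min}\le q_{\max}$. Set $s_0=\tau q_{\min}/a_{\min}$, $s_1=\sqrt{\tau/a_{\max}}$, and $r=a_{\min}/a_{\max}\le1$. Then

$$
p(s_0)=1-\frac2r-s_0(q_{\max}-q_{\min})<0.
$$

By the AM–GM inequality, used as in [8, Appendix C],

$$
p(s_1)=2+r-s_1q_{\max}-\frac{2+r}{s_1q_{\min}}\le2+r-2\sqrt{2+r}<0.
$$

Since $p(0)=2$ and the leading coefficient is positive, $p$ has two distinct positive roots, and $\beta<\min\{s_0,s_1\}$. Every $\alpha\in(0,\beta]$ therefore satisfies

$$
p(\alpha)\ge0,\qquad 2c<q_{\min},\qquad \alpha^2a_{\max}<\tau.
$$

The equalities in (9) hold for every $\alpha$. With (7), they give

$$
-2z^\top P\mathcal Sz\ge\Big(2-\alpha q_{\max}-\frac{2\alpha a_{\max}}{\tau q_{\min}}\Big)d+\alpha\|u\|^2+\alpha\|v\|^2 .
$$

Young's inequality gives $2\langle x,u\rangle=2\langle x,v\rangle-2d\le\|v\|^2/q_{\min}-d$. The equality in (10), together with (7) and $2c<q_{\min}$, then yields

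$$
2c\,z^\top Pz\le2c\Big(\frac1{q_{\min}}-\alpha\Big)d+\alpha\|u\|^2+\alpha\|v\|^2 .
$$

The two right-hand sides differ by $p(\alpha)d\ge0$, which proves the LMI. Finally, since $\|u\|^2\le a_{\max}\|\Pi_Ay\|^2$,

$$
z^\top Pz\ge\|x+\alpha u\|^2+(\tau-\alpha^2a_{\max})\|\Pi_Ay\|^2 .
$$

Thus $P\succeq0$, and $Pz=0$ implies $u=0$ and $x=0$, so that $\mathcal Sz=0$. ∎
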